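\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hanging}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Disclosing a Failed Certificate: Noisy Certification and a Threshold for Loss Aversion in a Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If only good sellers pay for a noisy test, then even a failing result is good news. This paper asks whether certification noise can raise profits in the duopoly of Shapiro and Vu (2025) when buyers draw this inference. We study symmetric equilibria in which some sellers certify, with a smooth quality distribution and a fee at which accurate certification would be used. The answer changes at the loss-aversion coefficient $b=1$, above which buyers can violate first-order stochastic dominance. For $0<b<1$, a small error probability $\eps$ lowers profit in every such equilibrium, by $K\eps\log(1/\eps)+O(\eps)$ with an explicit $K>0$. For $b>1$, arbitrarily small noise supports an equilibrium whose gain over accurate certification is bounded away from zero. With uniform quality and monotone strategies, the comparison is global: some level of noise raises profit in some equilibrium if and only if $b>1$.
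\end{abstract}

\section{Introduction}

A certificate tells buyers two things: the grade that a seller received, and that the seller thought the test worth paying for. A firm with a modest credit rating has at least asked to be rated. A supplier with a disappointing audit has at least invited the auditors. When tests make mistakes, the decision to be tested can be the more reliable piece of news, and a seller may prefer showing a bad grade to showing nothing.

Shapiro and Vu (2025) study two Bertrand competitors who privately know their qualities and can buy a certificate that is sometimes wrong. They find that noise lowers profit when buyers are risk neutral but can raise it when buyers are loss averse. In the equilibria they compare, types above a threshold certify, and a seller who draws a grade below that threshold conceals it and earns nothing. Yet such a grade can only have been issued, by mistake, to a type above the threshold. Concealment is sustained by off-equilibrium beliefs that disregard this fact.

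This observation leads to two questions. Who certifies when buyers read every certificate, including a failed one, by Bayes' rule? And how much loss aversion does it then take for noise to be profitable?

We keep the technology, preferences and timing of Shapiro and Vu. We allow mixed strategies and require beliefs to be consistent in the sense of Kreps and Wilson (1982). Throughout, we consider symmetric equilibria in which some sellers certify. If the loss-aversion coefficient $b$ is at most one, no type strictly prefers to stay out of the test, so the strict separation between applicants and non-applicants disappears (Proposition \ref{pro:fail}). For the remaining results, quality has a positive Lipschitz density and the fee is low enough for accurate certification to be used.

There are three main results. First, when $b<1$ and the error probability $\eps$ is small, every grade is disclosed and low types gamble on the test, with a probability roughly inversely proportional to their distance from the threshold. The gamblers have mass of order $\eps\log(1/\eps)$. If $0<b<1$, profit falls by an amount of that order in every equilibrium (Propositions \ref{pro:structure} and \ref{pro:log}). Moderate loss aversion therefore makes the first unit of noise infinitely costly at the margin.

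Second, when $b>1$, arbitrarily small noise supports an equilibrium with less certification and discretely higher profit (Proposition \ref{pro:jump}). This requires neither a skewed quality distribution nor a large $b$.

Third, for uniform quality, the continuous version of the distribution in Shapiro and Vu's experiment, the negative result holds at every level of noise. If $b\le1$, every equilibrium in monotone strategies is less profitable than accurate certification (Proposition \ref{pro:uniform}).

The value $b=1$ is the largest at which willingness to pay respects first-order stochastic dominance. In the uniform market with monotone strategies, noise can thus benefit sellers exactly when adding a chance of a better product can make buyers willing to pay less.

\section{Literature review}

The closest paper is Shapiro and Vu (2025), which builds on the monopoly model of Huh, Shapiro and Ham (2023). Beyond two types, Shapiro and Vu show that small noise is profitable if each quality is more than twice as likely as all lower qualities together, quality gaps are nondecreasing, $b$ is sufficiently large, and the same threshold is an equilibrium with and without noise. Our starting point comes from their footnote 12. They note there that a disclosed grade below the certification threshold would be read as an error, and use this to rule out such disclosure on the equilibrium path. We apply the same inference off the path. Their type space is finite, whereas our profit comparisons are for a continuum. Example \ref{ex:two} shows that the distinction matters.

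Threshold equilibria with costly and accurate disclosure go back to Jovanovic (1982). Levin, Peck and Ye (2009) study them under competition, and Zhang and Li (2021) add loss-averse buyers. Imperfect tests appear in De and Nabar (1991), Bottega and De Freitas (2019) and Mason (2011), the last of whom allows low-quality firms to randomize over applying. That taking a test is itself informative is central to Lizzeri (1999) and Harbaugh and Rasmusen (2018). Daley and Green (2014) study how a costly signal interacts with a noisy grade.

Bertomeu, Cheynel and Hu (2026) consider one firm that can pay to release a signal with Gaussian noise and is priced at its expected value. Noise pools the marginal firm with better ones, and even slight noise creates an additional equilibrium with almost full disclosure. The pooling force is present here too. Their equilibria remain thresholds, however, and their model has no concealment decision, price competition or loss aversion. The idea that slight noise can destroy a pure equilibrium, because a surprising signal is attributed to error, is due to Bagwell (1995). Van Damme and Hurkens (1997) show that a nearby mixed equilibrium can take its place.

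The buyers' preferences are a piecewise linear case of those in Bell (1985) and Loomes and Sugden (1986). Their consistency with stochastic dominance for $b\le1$ is known (Ogryczak and Ruszczy\'nski, 1999). Our contribution is to show that this bound governs the profitability of noise.

\section{Theoretical Framework}

\subsection{Model}

Two risk-neutral sellers with zero production cost privately observe independent qualities drawn from $F$. We normalize qualities to lie in $[0,1]$. The prior is \emph{finite} if it has finite support, and \emph{smooth} if it has a Lipschitz density $f>0$ on $[0,1]$.

A seller can pay $c>0$ for a test. With probability $\alpha>0$ the outcome $s$ equals his quality, and with probability $\eps=1-\alpha$ it is an independent draw from $F$. He then chooses whether to disclose it. Buyers cannot distinguish concealment from not testing, and both produce the message $ND$. After seeing the messages, the sellers set prices for a unit mass of buyers with unit demand.

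Given a belief $\mu$ with mean $m$, buyers' willingness to pay (WTP) is
\[
W(\mu)=m-b\int(m-v)^+\,d\mu(v),\qquad b\ge0 .
\]
As in Shapiro and Vu (2025, Proposition 1), the market is covered, the seller with the higher WTP earns the difference in WTPs, and the other earns zero. A message with WTP $w$ is therefore worth
\[
\pi(w)=\E(w-Z')^+,
\]
where $Z'$ is the WTP generated by the rival's message. The function $\pi$ is continuous and nondecreasing, and it is strictly increasing where it is positive.

A strategy consists of measurable functions $x$ and $d$. Type $v$ certifies with probability $x(v)$, and outcome $s$ is disclosed with probability $d(s)$. Let $X=\int x\,dF$ and $a=1-X$. When $X>0$, let $G$ be the distribution of quality among certifying sellers, so $dG=x\,dF/X$. Denote its mean by $m_C$.

Suppose $\eps>0$. Outcomes are generated with density $\rho(s)=\alpha x(s)+\eps X$ relative to $F$, and the distribution of quality given outcome $s$ is
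\begin{equation}
\mu_s=(1-\gamma(s))\,\delta_s+\gamma(s)\,G,\qquad \gamma(s)=\frac{\eps X}{\alpha x(s)+\eps X}.
\label{eq:post}
\end{equation}
Here $\delta_s$ is the point mass at $s$, and $\gamma(s)$ is the posterior probability that the outcome was a random draw. We write
\[
w(s,\gamma)=W\big((1-\gamma)\delta_s+\gamma G\big),\qquad W_s=w(s,\gamma(s)),
\]
and let $W_N$ be the WTP after $ND$.

\begin{definition}
Let $\alpha<1$. A consistent equilibrium is a strategy $(x,d)$ with $X>0$, used by both sellers, together with beliefs such that:

i) the belief after every outcome $s$ is $\mu_s$, whether or not $d(s)>0$;

ii) the belief after $ND$ follows Bayes' rule if $ND$ has positive probability;

iii) $x(v)$ is optimal for every $v$, and $d(s)$ is optimal for every $s$.

\noindent It is monotone if $x$ and $d$ are nondecreasing.
\end{definition}

Condition (i) is the added restriction. Quality is payoff irrelevant once the outcome is known, and Shapiro and Vu accordingly let disclosure depend only on the outcome. Under any fully mixed strategy of this kind, $d(s)$ cancels from Bayes' rule. With a finite prior, (i) is thus implied by Kreps--Wilson consistency in their strategy space. It would also be forced by any positive chance that concealed outcomes leak. Monotone strategies are the mixed counterpart of their threshold strategies.

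In equilibrium, $\pi(W_N)=0$. Otherwise every outcome with $W_s<W_N$ would be concealed, so $Z'\ge W_N$ almost surely, which gives $\pi(W_N)=0$ after all. Type $v$'s payoff from certifying is therefore
\begin{equation}
U(v)=\alpha\pi(W_v)+\eps\bar\pi-c,\qquad \bar\pi=\int\pi(W_s)\,dF(s).
\label{eq:U}
\end{equation}
A seller's ex ante profit, net of fees, is $\Pi^\alpha=\int xU\,dF$.

\subsection{Failed Certificates}

Suppose there are two types and only the high type certifies, as in Example 1 and Proposition 2 of Shapiro and Vu. By (\ref{eq:post}), both outcomes prove that quality is high, so the low outcome should be disclosed. The test is then worth as much to the low type as to the high type. The following proposition generalizes this argument.

\begin{proposition}\label{pro:fail}
Let the prior be finite or smooth, and consider a consistent equilibrium.

i) If $b\le1$, or if only one type certifies, then $U(v)\ge0$ for every type $v$.

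ii) Suppose $b\le1$, more than one type certifies, and $c>\eps\bar\pi$ (for which $\eps<c$ suffices). Then every type certifies with positive probability and every outcome is disclosed.
\end{proposition}

A type that never applies has a grade that is issued only by mistake. Buyers who see that grade treat its holder as a randomly chosen applicant. When $b\le1$, this is better than holding the grade of a weak applicant. Since Shapiro and Vu assume that indifferent sellers certify, none of their equilibria in which some but not all types certify is consistent under the conditions of part (i).

Mixed equilibria can take their place. With two types, these can preserve the profitability of noise.

\begin{example}\label{ex:two}\rm
Let $v\in\{0,1\}$, $\Pr(v=1)=0.9$, $b=1$ and $\alpha=0.9$. If high quality has probability $p$, the WTP is $p^2$. Let $x(1)=1$ and $x(0)=0.1$, and let both outcomes be disclosed. The messages $ND$, $s=0$ and $s=1$ have probabilities $0.09$, $0.0181$ and $0.8919$. Their WTPs are $0$, $(90/181)^2$ and $(990/991)^2$. The two outcomes are worth $\pi_L\approx0.02225$ and $\pi_H\approx0.10341$. At the fee $c=0.91\pi_L+0.09\pi_H\approx0.02956$, the low type is indifferent and the profile is a consistent equilibrium. Profit is $0.81(\pi_H-\pi_L)\approx0.0657$. Under accurate certification it is $0.9(0.1-c)\approx0.0634$.
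\end{example}

In this example the only gamblers are far below the certifying type. With a smooth prior, there are potential gamblers arbitrarily close to the threshold.

\subsection{General Case}

From now on the prior is smooth. Define
\[
I(t)=\int_0^tF(v)\,dv,\qquad J(t)=\int_t^1(1-F(v))\,dv,\qquad P(t)=\int_t^1F(v)(1-F(v))\,dv,
\]
and
\[
M(t)=t-\frac{I(t)}{F(t)},\qquad \psi(t)=I(t)+bI(M(t)),\qquad \kappa(t)=\frac{F(M(t))\,I(t)}{F(t)^2}.
\]
Thus $M(t)$ is the mean quality below $t$. Since $M'=fI/F^2$, we have $\psi'=F+bf\kappa>0$ on $(0,1]$.

\subsubsection{Accurate-Certification Benchmark}

When $\alpha=1$, outcome $s$ proves that quality is $s$, and $U(v)=\pi(v)-c$. The types above some threshold $t$ certify and disclose. The threshold type earns a positive margin only against a silent rival, so $\pi(t)=F(t)(t-W_N)=\psi(t)$. Certification is therefore used exactly when
\begin{equation}
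0<c<\psi(1).
\label{eq:fee}
\end{equation}
The unique symmetric equilibrium then has threshold $t^*=\psi^{-1}(c)$ and profit
\begin{equation}
\Pi^1=\int\big(I(v)-I(t^*)\big)^+dF(v)=P(t^*).
\label{eq:Pi1}
\end{equation}

If both sellers could commit to a threshold $t$, each would earn
\begin{equation}
R(t)=P(t)+(1-F(t))(\psi(t)-c),\qquad\text{with}\qquad R'(t^*)=b(1-F(t^*))f(t^*)\kappa(t^*).
\label{eq:R}
\end{equation}
When $b>0$, sellers thus certify too much for their joint good. A marginal seller who leaves the silent pool makes it less risky, and this reduces his rival's margin.

Without condition (i), slight noise could relieve this problem for every $b>0$. Take $t$ just above $t^*$, and let buyers treat outcomes below $t$ like silence. For small $\eps$, exactly the types above $t$ want to certify, and profit is close to $R(t)>\Pi^1$. With consistent beliefs, the effect of noise depends on whether $b$ is below or above one.

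\subsubsection{Moderately Loss-Averse Buyers}

\begin{proposition}\label{pro:structure}
Let the prior be smooth, let (\ref{eq:fee}) hold, and let $0\le b<1$. If $0<\eps<\min\{c,(1-b)\alpha\}$, then every consistent equilibrium is monotone and has the following form. All outcomes are disclosed, and there is $w_0\in(0,1)$ such that $x=1$ on $[w_0,1]$ and
\begin{equation}
x(v)=\min\Big\{1,\ \frac{\eps X}{\alpha}\cdot\frac{1-\gamma^*(v)}{\gamma^*(v)}\Big\}>0\qquad\text{for }v<w_0,
\label{eq:x}
\end{equation}
where $\gamma^*(v)$ is the unique solution of $w(v,\gamma)=w_0$. A consistent equilibrium exists for all sufficiently small $\eps$.
\end{proposition}

Each low type applies until its own grade is credible enough to be worth only $w_0$, or until it applies for sure. For $b=0$, formula (\ref{eq:x}) is a truncated hyperbola,
\[
x(v)=\min\Big\{1,\ \frac{\eps X}{\alpha}\cdot\frac{m_C-w_0}{w_0-v}\Big\}.
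\]
For $0<b<1$ it has approximately the same shape near $w_0$, scaled by $1-b$. The area under this curve produces the logarithm in the next result.

\begin{proposition}\label{pro:log}
Under the assumptions of Proposition \ref{pro:structure}:

i) Every consistent equilibrium with $X\le1/2$ has $\Pi^\alpha<\Pi^1$.

ii) As $\eps\to0$, uniformly over all consistent equilibria,
\[
\Pi^\alpha=\Pi^1-K\,\eps\log\frac1\eps+O(\eps),\qquad
K=b(1-b)\,\frac{F(1-F)\,fJ\kappa}{F+bf\kappa}\,\bigg|_{t^*}.
\]
In particular, if $0<b<1$ and $\eps$ is small enough, every consistent equilibrium is less profitable than accurate certification.
\end{proposition}

The blurring and differentiation effects identified by Shapiro and Vu are both of order $\eps$. Gambling raises participation by the larger order $\eps\log(1/\eps)$. With risk-neutral buyers this has no first-order effect on profit, because $R'(t^*)=0$. With loss-averse buyers it adds to certification that is already excessive. The factor $b$ in $K$ measures the harm done by an extra applicant, and the factor $1-b$ measures how many are attracted.

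The constant can be small. For uniform quality, $K=b(1-b)t^*(1-t^*)^3/(8+2b)$. Part (ii) should therefore be read as a statement about the limit. Part (i) and Proposition \ref{pro:uniform} below apply to substantial noise.

\subsubsection{Strongly Loss-Averse Buyers}

\begin{proposition}\label{pro:jump}
Let the prior be smooth, let (\ref{eq:fee}) hold, and let $b>1$. There are $\Delta>0$ and $\eps_0>0$ such that, for every $\eps\in(0,\eps_0)$, some monotone consistent equilibrium has $\Pi^\alpha\ge\Pi^1+\Delta$.
\end{proposition}

Consider a grade $s$ at the bottom of the applicant pool. A small probability $\gamma$ of error raises expected quality by $\gamma(m_C-s)$. It raises expected loss by nearly the same amount, so WTP changes by about $(1-b)\gamma(m_C-s)$. When $b>1$, the suspicion that the seller is better than his grade makes the grade worth less.

This allows a band of types just above $t^*$ to stay almost entirely out of the test. They apply so rarely that their grades are suspect, and the suspicion removes their gain from applying. By (\ref{eq:post}), suspicion depends on the ratio of $x(s)$ to $\eps$, so the band need not shrink as the noise vanishes. The sellers then obtain approximately $R(t)$ for a threshold $t>t^*$.

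\subsubsection{Uniform Quality}

\begin{proposition}\label{pro:uniform}
Let $F$ be uniform on $[0,1]$, let (\ref{eq:fee}) hold, and let $0\le b\le1$. For every $\alpha\in(0,1)$, every monotone consistent equilibrium has $\Pi^\alpha<\Pi^1$.
\end{proposition}

The proof compares the equilibrium with accurate certification of the same number of sellers. Noise can increase the dispersion of WTP among applicants. It also sorts applicants less well and makes their products risky. When $b\le1$, the costs always outweigh the benefit. Together with Proposition \ref{pro:jump}, this gives an exact criterion.

\begin{corollary}
Let $F$ be uniform on $[0,1]$ and let (\ref{eq:fee}) hold. There exist $\alpha\in(0,1)$ and a monotone consistent equilibrium with $\Pi^\alpha>\Pi^1$ if and only if $b>1$.
\end{corollary}

The corollary does not conflict with Shapiro and Vu's experimental finding that noise raised profits. Their median estimates of loss aversion, $2.25$ and $2.58$, put buyers above the threshold whether they are read as $b$ or as $1+b$. The corollary says that, with a continuous uniform prior, an explanation through monotone consistent equilibria needs preferences that violate stochastic dominance.

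\section{Conclusion}

Once buyers recognize that a failed certificate identifies an applicant, noise changes who applies. With a smooth prior and small noise, this change determines the profit comparison. For $0<b<1$, noise attracts additional applicants and lowers profit in every consistent equilibrium. For $b>1$, it can deter marginal applicants and raise profit by a discrete amount.

Some questions remain open. We have settled the borderline value $b=1$, and the comparison at all noise levels, only for uniform quality and monotone strategies. Example \ref{ex:two} shows that Proposition \ref{pro:uniform} cannot extend to all priors. For $b>1$ we have constructed a profitable equilibrium, but we have not described the full equilibrium set or argued that sellers would coordinate on this one.

\section*{References}
\begin{hangparas}{.9cm}{1}
\setlength{\parskip}{.2cm}

Bagwell, K. (1995). Commitment and observability in games. \emph{Games and Economic Behavior}, 8(2), 271--280.

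Bell, D. E. (1985). Disappointment in decision making under uncertainty. \emph{Operations Research}, 33(1), 1--27.

Bertomeu, J., Cheynel, E., and Hu, P. (2026). Disclosure under noisy information processing. arXiv:2609.07898.

Bottega, L., and De Freitas, J. (2019). Imperfect certification in a Bertrand duopoly. \emph{Economics Letters}, 178, 33--36.

Daley, B., and Green, B. (2014). Market signaling with grades. \emph{Journal of Economic Theory}, 151, 114--145.

De, S., and Nabar, P. (1991). Economic implications of imperfect quality certification. \emph{Economics Letters}, 37(4), 333--337.

Harbaugh, R., and Rasmusen, E. (2018). Coarse grades: Informing the public by withholding information. \emph{American Economic Journal: Microeconomics}, 10(1), 210--235.

Huh, S., Shapiro, D. A., and Ham, S. (2023). Profitability of noisy certification in the presence of loss-averse buyers. \emph{Journal of Industrial Economics}, 71(3), 770--813.

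Jovanovic, B. (1982). Truthful disclosure of information. \emph{Bell Journal of Economics}, 13(1), 36--44.

Kreps, D. M., and Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50(4), 863--894.

Levin, D., Peck, J., and Ye, L. (2009). Quality disclosure and competition. \emph{Journal of Industrial Economics}, 57(1), 167--196.

Lizzeri, A. (1999). Information revelation and certification intermediaries. \emph{RAND Journal of Economics}, 30(2), 214--231.

Loomes, G., and Sugden, R. (1986). Disappointment and dynamic consistency in choice under uncertainty. \emph{Review of Economic Studies}, 53(2), 271--282.

Mason, C. F. (2011). Eco-labeling and market equilibria with noisy certification tests. \emph{Environmental and Resource Economics}, 48(4), 537--560.

Ogryczak, W., and Ruszczy\'nski, A. (1999). From stochastic dominance to mean-risk models: Semideviations as risk measures. \emph{European Journal of Operational Research}, 116(1), 33--50.

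Shapiro, D. A., and Vu, T. P. (2025). Noisy certification in a duopolistic setting with loss-averse buyers. arXiv:2509.04146.

Van Damme, E., and Hurkens, S. (1997). Games with imperfectly observable commitment. \emph{Games and Economic Behavior}, 21, 282--308.

Zhang, J., and Li, K. J. (2021). Quality disclosure under consumer loss aversion. \emph{Management Science}, 67(8).

\end{hangparas}

\appendix
\section{Proofs}

Let $T(y)=\int(v-y)^+dG(v)$. For an outcome with $x(s)=1$, the values of $\rho(s)$ and $\gamma(s)$ are
\[
r=\alpha+\eps X=1-\eps a\qquad\text{and}\qquad\gamma_0=\eps X/r\le\eps .
\]
Let $Z$ and $Z'$ be the WTPs generated by the two sellers' messages. They are independent and identically distributed.

\begin{lemma}\label{le:W}
(a) If $b\le1$ and $\mu'\ne\mu$ first-order stochastically dominates $\mu$, then $W(\mu')>W(\mu)$.

(b) For any $b\ge0$ and $s\le m_C$,
\[
w(s,\gamma)=s+\gamma B(s,\gamma),\qquad B(s,\gamma)=m_C-s-bT\big(s+\gamma(m_C-s)\big).
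\]
The function $B$ is nondecreasing in $\gamma$. Hence, once $w(s,\cdot)$ exceeds $s$, it is strictly increasing. Almost everywhere in this region,
\[
1-\gamma\le\partial_sw\le(1-\gamma)(1+b\gamma),\qquad \partial_\gamma w\le(1+b)(m_C-s).
\]

(c) If $b\le1$ and $s\ge m_C$, then $(1-\gamma)^2\le\partial_sw\le1-\gamma$ almost everywhere, and $w(s,\gamma)\ge W(G)$.

(d) For all $b$ and $s$, $|w(s,\gamma)-s|\le(1+b)\gamma$.
\end{lemma}

\begin{proof}
(a) Let $Q$ be the quantile function of $\mu$. Then $\int(m-v)^+d\mu=\max_p\int_0^p(m-Q(u))\,du$, and the maximum is attained at $p=\mu\{v<m\}<1$. Thus
\[
W(\mu)=\min_{0\le p<1}\int_0^1Q(u)\big[1-bp+b\one\{u<p\}\big]\,du .
\]
The weights are strictly positive when $b\le1$. Evaluating both distributions at the minimizer for $\mu'$ proves the claim.

(b)--(d) The belief has mean $m=s+\gamma(m_C-s)$. Its expected shortfall below $m$ equals its expected excess above $m$. The common value is $\gamma T(m)$ if $s\le m_C$, and $\gamma\int(m-v)^+dG$ if $s\ge m_C$. This gives the formula in (b) and the bound in (d). In the first case,
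\[
\partial_sw=(1-\gamma)\big[1+b\gamma(1-G(m))\big],\qquad \partial_\gamma B=b(1-G(m))(m_C-s).
\]
In the second, $\partial_sw=(1-\gamma)[1-b\gamma G(m)]$. Finally, if $b\le1$ and $s\ge m_C$, then $w(s,\gamma)\ge w(m_C,\gamma)=m_C-b\gamma T(m_C)\ge W(G)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:fail}]
If only type $u$ certifies, then $\mu_s=\delta_u$ for every $s$. Thus $U$ is constant and equals $U(u)\ge0$.

Now let $b\le1$ and let $G$ be nondegenerate. By Lemma \ref{le:W}(a), $W(G)$ exceeds the lowest point in the support of $G$. Hence there is $u<W(G)\le m_C$ with $x(u)>0$. Since $B(u,1)=W(G)-u>0$ and $\gamma(u)<1$,
\begin{equation}
W_u\le u+\gamma(u)B(u,1)<W(G).
\label{eq:weak}
\end{equation}
A type with $x(v)>0$ has $U(v)\ge0$. A type with $x(v)=0$ has $W_v=W(G)$, so $U(v)\ge U(u)\ge0$. This proves (i).

If $c>\eps\bar\pi$, then $U\ge0$ implies $\pi(W_s)>0$ for every $s$, so every outcome is disclosed. Moreover, $\pi(W(G))>\pi(W_u)$. A type with $x(v)=0$ would then have $U(v)>0$, a contradiction. For $b\le1$ all WTPs lie in $[0,1]$, so $\bar\pi\le1$ and $\eps<c$ suffices.
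\end{proof}

\begin{lemma}\label{le:floor}
Let the prior be smooth and $b\le1$. In a consistent equilibrium with $c>\eps\bar\pi$, define $w_0$ by $\alpha\pi(w_0)=c-\eps\bar\pi$. Then:

(a) $0<w_0<W(G)$, and $W_v\ge w_0$ for all $v$, with equality if $x(v)<1$.

(b) $a>0$. Writing $d\nu=(1-x)\,dF$ and letting $m_N$ be the mean of $\nu/a$,
\begin{equation}
\pi(w_0)=a(w_0-W_N)=\int(w_0-v)\,d\nu+b\int(m_N-v)^+d\nu .
\label{eq:pi0}
\end{equation}

(c) With $\Gamma=\E\big(\max\{Z,w_0\}-\max\{Z',w_0\}\big)^+$,
\begin{equation}
c=\pi(w_0)+\frac\eps\alpha\Pi^\alpha,\qquad \Gamma=\Pi^\alpha+\frac{\eps X}\alpha\Pi^\alpha .
\label{eq:acc}
\end{equation}
\end{lemma}

\begin{proof}
We have $U(v)=\alpha[\pi(W_v)-\pi(w_0)]$. Part (a) follows from $\pi(w_0)>0$, $U\ge0$ and (\ref{eq:weak}). All outcomes are disclosed and have WTP at least $w_0$. Only a non-certifying rival can therefore contribute to $\pi(w_0)>0$, which gives (b).

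Since $U=0$ wherever $x<1$, we have $\Pi^\alpha=\int U\,dF=\bar\pi-c$. Substituting in the definition of $w_0$ gives the first identity in (c). For $y\ge w_0$,
\begin{equation}
\pi(y)-\pi(w_0)=\E\big(y-\max\{Z',w_0\}\big)^+ .
\label{eq:diff}
\end{equation}
Gross profit is therefore $\Pi^\alpha+cX=X\pi(w_0)+\Gamma$, and the second identity follows.
\end{proof}

\begin{lemma}\label{le:top}
Let $b<1$ and $0<\eps<(1-b)\alpha$. Take any $x$ with $X>0$ and any $w_0<m_C$ such that $W_v\ge w_0$ for all $v<w_0$. Then
\begin{equation}
\alpha x(v)(w_0-v)\le\eps X(m_C-w_0)\qquad\text{for }v<w_0,
\label{eq:hyp}
\end{equation}
and $W_s>w_0$ for all $s\ge w_0$.
\end{lemma}

\begin{proof}
Inequality (\ref{eq:hyp}) rearranges $w_0\le W_v\le(1-\gamma(v))v+\gamma(v)m_C$. It implies $\int(w_0-v)^+dG\le(\eps/\alpha)(m_C-w_0)$. For $s\ge w_0$, the mean of $\mu_s$ is at least $w_0$, so its expected loss is at most $\int(v-w_0)^+d\mu_s$. Using $T(w_0)\ge m_C-w_0$,
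\[
W_s-w_0\ge(1-b)\int(v-w_0)^+d\mu_s-\int(w_0-v)^+d\mu_s\ge\gamma(s)(m_C-w_0)\Big(1-b-\frac\eps\alpha\Big)>0 .
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:structure}]
Since $\eps<c$, Proposition \ref{pro:fail}(ii) and Lemma \ref{le:floor} apply. Lemma \ref{le:top} then gives $x=1$ on $[w_0,1]$.

For $v<w_0$, we have $w(v,0)=v<w_0<W(G)=w(v,1)$. By Lemma \ref{le:W}(b), the root $\gamma^*(v)\in(0,1)$ is unique, and $w(v,\gamma)\ge w_0$ exactly when $\gamma\ge\gamma^*(v)$. Hence $\gamma(v)\ge\gamma^*(v)$, with equality if $x(v)<1$. This is (\ref{eq:x}). Because $w$ is nondecreasing in its first argument, $\gamma^*$ is nonincreasing and $x$ is nondecreasing. Existence is proved together with Proposition \ref{pro:jump} below.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:log}]
\emph{Part (i).} Let $H$ be the distribution function of $Z$, so that $\Gamma=\int_{w_0}^1H(1-H)$. Since $F(w_0)\ge a\ge1/2$, the function $\phi(y)=\int_{w_0}^{\max\{y,w_0\}}(2F-1)$ is convex and nondecreasing. Concavity gives $H(1-H)\le F(1-F)+(2F-1)(F-H)$. Integrating,
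\[
\Gamma\le P(w_0)+\E\phi(Z)-\int\phi\,dF\le P(w_0).
\]
The last step is Jensen's inequality, since WTP is at most the posterior mean.

By Lemma \ref{le:top}, $\Pi^\alpha>0$, so $\Pi^\alpha<\Gamma$. If $w_0\ge t^*$, then $\Pi^\alpha<P(w_0)\le\Pi^1$.

Suppose $w_0<t^*$. As $1-x$ is nonincreasing and vanishes above $w_0$, we have $m_N\le M(w_0)$. Then (\ref{eq:pi0}) gives $\pi(w_0)\le\psi(w_0)$, and (\ref{eq:acc}) gives $I(t^*)-I(w_0)\le\psi(t^*)-\psi(w_0)\le\eps\Pi^\alpha/\alpha$. Since $1-F(w_0)<X$,
\[
P(w_0)-\Pi^1\le(1-F(w_0))\big(I(t^*)-I(w_0)\big)<\frac{\eps X}{\alpha}\Pi^\alpha=\Gamma-\Pi^\alpha .
\]
Again $\Pi^\alpha<\Pi^1$.

\medskip
\emph{Part (ii).} All implied constants depend only on $F$, $b$ and $c$. Let $\lambda=\int_0^{w_0}x\,dF$ be the mass of applicants below $w_0$. By (\ref{eq:hyp}) and $x\le1$,
\begin{equation}
\lambda=O\big(\eps\log(1/\eps)\big),\qquad \int_0^{w_0}(w_0-v)x(v)\,dF=O(\eps).
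\label{eq:small}
\end{equation}
In particular, $\lambda^2=O(\eps)$.

\emph{Step 1: the value of $w_0$.} We have $\pi(w_0)=c+O(\eps)$ and $\pi(w_0)\le a$. Thus $a=F(w_0)-\lambda$ is bounded away from zero. By (\ref{eq:small}), $\int(w_0-v)\,d\nu=I(w_0)+O(\eps)$, and so
\[
m_N=w_0-\frac{I(w_0)+O(\eps)}{F(w_0)-\lambda}=M(w_0)-\lambda\frac{I(w_0)}{F(w_0)^2}+O(\eps).
\]
Since $m_N\le w_0$, (\ref{eq:small}) also gives
\[
\int(m_N-v)^+d\nu=I(m_N)+O(\eps)=I(M(w_0))-\lambda\kappa(w_0)+O(\eps).
\]
Equation (\ref{eq:pi0}) becomes $\psi(w_0)=c+b\kappa(w_0)\lambda+O(\eps)$. Hence $w_0\to t^*$. Near $t^*$, the functions $\psi'>0$ and $\kappa$ are Lipschitz, so
\begin{equation}
w_0-t^*=\frac{b\kappa(t^*)}{\psi'(t^*)}\,\lambda+O(\eps).
\label{eq:shift}
\end{equation}

\emph{Step 2: the value of $\lambda$.} Let $e=m_C-w_0$. By (\ref{eq:small}), $Xe=J(w_0)+O(\eps)$. Hence $X$ and $e$ are bounded away from zero, and $T(w_0)=e+O(\eps)$.

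Fix $v=w_0-z$ with $z>0$, and let $m=v+\gamma^*(v)(m_C-v)$. Then $m\ge w_0$, because $m$ is the mean of a belief with WTP $w_0$. By Lemma \ref{le:W}(b),
\[
\frac{z}{\gamma^*(v)}=e+z-bT(m)\ge(1-b)e-O(\eps).
\]
Therefore $\gamma^*(v)=O(z)$ and $0\le m-w_0=O(z)$. As $T$ is Lipschitz, $z/\gamma^*(v)=(1-b)e+O(z+\eps)$. By (\ref{eq:x}), there are constants $k_\pm=\eps(1-b)J(w_0)+O(\eps^2)$ such that
\[
\min\{1,k_-/z\}-O(\eps)\le x(w_0-z)\le\min\{1,k_+/z\}+O(\eps).
\]
Because $f$ is Lipschitz, $\int_0^{w_0}\min\{1,k/z\}f(w_0-z)\,dz=f(w_0)k\log(1/k)+O(k)$. Using $w_0-t^*=O(\eps\log(1/\eps))$, we obtain
\begin{equation}
\lambda=(1-b)f(t^*)J(t^*)\,\eps\log(1/\eps)+O(\eps).
\label{eq:lambda}
\end{equation}

\emph{Step 3: profit.} For every $s$, $W_s=\max\{s,w_0\}+O(\eps)$. If $x(s)<1$, this holds because $s<w_0=W_s$. If $x(s)=1$, it follows from Lemma \ref{le:W}(d) and $W_s\ge w_0$. A rival of type $v'$ who does not certify has $v'<w_0$ and $Z'<w_0$. Thus $\max\{Z',w_0\}=\max\{v',w_0\}+O(\eps)$ unless the rival receives a random outcome, an event of probability at most $\eps$. By (\ref{eq:diff}),
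\[
\Pi^\alpha=\int U\,dF=\iint\big(\max\{v,w_0\}-\max\{v',w_0\}\big)^+dF(v)\,dF(v')+O(\eps)=P(w_0)+O(\eps).
\]
Since $P'=-F(1-F)$, equations (\ref{eq:shift}) and (\ref{eq:lambda}) give the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:jump} and of existence in Proposition \ref{pro:structure}]
We construct an equilibrium in which the types above some $t$ certify for sure, and a type is indifferent when its own grade has WTP $w_0=t-\eta$. The gap $\eta$ is zero if $b<1$ and positive if $b>1$.

\emph{Step 1: constants.} For $\zeta>0$, let $\mathcal T=[t^*-\zeta,t^*+\zeta]$. Let $\mathcal X$ be the set of nondecreasing $x:[0,1]\to[0,1]$ with $\int|x-\one_{[t^*,1]}|\,dF\le2\zeta\max f$. It is convex and, by Helly's theorem, compact in $L^1(F)$. Take $\zeta$ so small that $\mathcal T\subset(0,1)$ and, on $\mathcal X$, the quantities $X$, $a$, $1-G(m_C)$ and $m_C-t^*-\zeta$ are positive and bounded away from zero.

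If $b<1$, set $\gamma_1=\eta=0$.

If $b>1$, then at $x=\one_{[t^*,1]}$ we have $B(t^*,0)=(1-b)(m_C-t^*)<0$. Fix $\gamma_1\in(0,1)$ with $w(t^*,\gamma_1)<t^*$ at this $x$. By continuity and Lemma \ref{le:W}(b), we can shrink $\zeta$ and find $\sigma>0$ such that, for all $x\in\mathcal X$ and $s\le t^*+\zeta$,
\[
w(s,\gamma_1)<t^*-2\zeta,\qquad \partial_\gamma B(s,\gamma)\ge b(1-G(m_C))(m_C-s)\ge\sigma .
\]
By (\ref{eq:R}), we may also assume $R'>0$ on $\mathcal T$. Fix $0<\eta<\min\{\zeta,\ \sigma\gamma_1^2,\ \psi(t^*+\zeta)-c\}$. None of these constants depends on $\eps$.

\emph{Step 2: a continuous map.} Let $(x,t,d_0)\in\mathcal X\times\mathcal T\times[0,1]$ and $w_0=t-\eta$. For $s<t$, the function $w(s,\cdot)-w_0$ is negative at $\gamma_1$. On $[\gamma_1,1]$, it is strictly positive to the right of any zero. For $b<1$ this is Lemma \ref{le:W}(b). For $b>1$ it holds because
\[
\frac{w(s,\gamma)-w_0}{\gamma}=B(s,\gamma)+\frac{s-w_0}{\gamma}
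\]
has derivative at least $\sigma-\eta/\gamma_1^2>0$. It follows that
\[
\gamma^*(s)=\max\{\gamma\in[\gamma_1,1]:w(s,\gamma)\le w_0\}
\]
is continuous in $(x,t)$ for $s<t$. It is also nonincreasing in $s$.

Define $\hat x(s)=1$ for $s\ge t$, and let $\hat x(s)$ be the minimum in (\ref{eq:x}) for $s<t$. We have $\gamma^*\ge\gamma_1$ if $b>1$. If $b<1$, then $w(s,\gamma)\le s+\gamma$ gives $\gamma^*(s)\ge t-s$. In both cases $\int_0^t\hat x\,dF=o(1)$ uniformly as $\eps\to0$. Thus $\hat x\in\mathcal X$ for small $\eps$.

Let $d=d_0$ below $t$ and $d=1$ on $[t,1]$. Compute $W_N$, $\pi$ and $\bar\pi$ from $(x,d)$ using Bayes' rule and (\ref{eq:post}). Let
\[
\hat t=\mathrm{proj}_{\mathcal T}\big(t+c-\eps\bar\pi-\alpha\pi(w_0)\big),\qquad
\hat d_0=\mathrm{proj}_{[0,1]}\big(d_0+\min\{w_0,W(G)\}-W_N\big),
\]
where $\mathrm{proj}$ denotes the nearest point. By dominated convergence, $(x,t,d_0)\mapsto(\hat x,\hat t,\hat d_0)$ is continuous. Schauder's theorem gives a fixed point, and we take the version with $x=\hat x$ everywhere.

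\emph{Step 3: the fixed point is an equilibrium.} At the fixed point, the belief after $ND$ is within $o(1)$ in total variation of $F$ conditioned on $[0,t]$. Outcomes below $t$ have probability $o(1)$, and $W_s=s+O(\eps)$ for $s\ge t$. Hence
\[
\pi(w_0)=\big(\psi(t)-\eta F(t)\big)^++o(1).
\]
The leading term is below $c$ at $t^*-\zeta$ and above $c$ at $t^*+\zeta$. For small $\eps$, the fixed point $t$ is therefore interior, and
\begin{equation}
\alpha\pi(w_0)=c-\eps\bar\pi,\qquad \psi(t)-\eta F(t)=c+o(1),\qquad W_N<w_0 .
\label{eq:fp}
\end{equation}

If $x(s)<1$, then $\gamma(s)=\gamma^*(s)$, so $W_s=\min\{w_0,W(G)\}$. This equals $w_0$ whenever $x(s)>0$. The fixed-point condition on $d_0$ makes the disclosure decision at these outcomes optimal.

If $x(s)=1$, we claim that $W_s\ge w_0$ and $d(s)=1$. For $b>1$ and small $\eps$, $x(s)=1$ implies $s\ge t$, and $W_s\ge t-(1+b)\eps>w_0$. For $b<1$, $G$ is close to $F$ conditioned on $[t,1]$, so $W(G)>w_0>W_N$ and $d_0=1$. For $s<t$ we then have $\gamma^*(s)<1$ and $\gamma(s)\ge\gamma^*(s)$, so $W_s\ge w_0$. Lemma \ref{le:top} covers $s\ge t$.

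Disclosure is thus optimal at every outcome, so (\ref{eq:U}) applies and $U(v)=\alpha[\pi(W_v)-\pi(w_0)]$. The preceding two paragraphs show that $x$ is optimal. Both $x$ and $d$ are nondecreasing.

\emph{Step 4: profit when $b>1$.} Types below $t$ earn zero. For $v\ge t$, $U(v)=\eta F(t)+\int_t^vF+o(1)$. By (\ref{eq:fp}),
\[
\Pi^\alpha=P(t)+\eta F(t)(1-F(t))+o(1)=R(t)+o(1).
\]
Also by (\ref{eq:fp}), $t-t^*$ is positive and bounded away from zero. Since $R'>0$ on $\mathcal T$ and $R(t^*)=\Pi^1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:uniform}]
Here $\psi(t)=t^2/(2\theta)$ with $\theta=4/(4+b)\in[4/5,1]$. By (\ref{eq:Pi1}),
\begin{equation}
\Pi^1=\int_0^1\big(v^2/2-\theta c\big)^+dv .
\label{eq:Piu}
\end{equation}

Suppose first that $X=1$. Outcomes are then uniform, and $W_s=w(s,\eps)$ for almost all $s$. By Lemma \ref{le:W}, this function is nondecreasing with slope at most $1-\eps^2$. If concealment has positive probability, only outcomes with $W_s\le W_N$ are concealed. So a rival with outcome $s'$ has $Z'\ge W_{s'}$ almost surely, and
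\[
\Pi^\alpha=\bar\pi-c\le\iint(W_s-W_{s'})^+ds\,ds'-c<\tfrac16-c\le\Pi^1 .
\]
For the rest of the proof, $0<a<1$.

\emph{Step 1: the form of the equilibrium.} By Proposition \ref{pro:fail}(i), types with $x(v)<1$ have $U(v)=0$. Hence $c\ge\eps\bar\pi$. Let $w_0$ be the largest solution of $\alpha\pi(w_0)=c-\eps\bar\pi$, so that $U(v)>0$ exactly when $W_v>w_0$. The set $\{x=1\}$ is an upper interval, and on it $W_v=w(v,\gamma_0)$ is increasing. So $\{v:W_v>w_0\}$ is also an upper interval. Let $\tau\ge a$ be its lower endpoint, with $\tau=1$ if it is empty. Let $\bar x$ and $\bar\gamma\ge\gamma_0$ be the left limits of $x$ and $\gamma$ at $\tau$. Then $w(\tau,\bar\gamma)\le w_0$.

We claim that $c>\eps\bar\pi$. Otherwise $w_0=W_N$, because $ND$ has positive probability. Let $\bar d=\int_0^1d(s)\,ds$. Type $v$ sends $ND$ with probability $1-x(v)(\alpha d(v)+\eps\bar d)$, which is nonincreasing and equals $\eps(1-\bar d)$ above $\tau$. The total probability of $ND$ is $1-\int_0^1d(s)\rho(s)\,ds\ge1-\bar d$. Thus the belief $\mu_N$ after $ND$ has a nonincreasing density, which is at most $\eps$ above $\tau$.

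Compare it with $\bar\mu=(1-\bar\gamma)\delta_\tau+\bar\gamma G$. Above $\tau$, $\bar\mu$ has density $\bar\gamma/X\ge\eps$. For $u<\tau$, we have $\bar\mu[0,u]\le G(u)\le u\le\mu_N[0,u]$. So $\bar\mu$ dominates $\mu_N$. The two differ, since $\bar\mu$ either has an atom or puts no mass below $\tau$. Lemma \ref{le:W}(a) gives $W_N<w(\tau,\bar\gamma)\le w_0$, a contradiction.

Proposition \ref{pro:fail}(ii) and Lemma \ref{le:floor} now apply. We have $W_v=w_0$ for $v<\tau$, so $w(\tau,\bar\gamma)=w_0<W(G)$. By Lemma \ref{le:W}(c) and $x\le1$,
\begin{equation}
a\le\tau<m_C\le a+X/2 .
\label{eq:order}
\end{equation}

\emph{Step 2: estimates.} Let $D=X(a+X/2-m_C)$ be the shortfall of applicants' total quality from that of the interval $[a,1]$. Let $D_s=\int_0^sx(v)(s-v)\,dv$. Since $\int_0^\tau x=\tau-a$,
\[
D=D_a+\int_a^1(1-x(v))(v-a)\,dv=D_\tau-\tfrac12(\tau-a)^2 .
\]
In particular $D\ge D_a>0$. Let $j=w(\tau,\gamma_0)-w_0\ge0$ be the jump in WTP at $\tau$. Let $\ell$ be the integral of the expected loss of $\mu_s$ against $\rho(s)\,ds$. We show that
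\begin{equation}
a-w_0\le\frac{bD}X,\qquad j\le\frac{bD}X,\qquad D\le\eps aX,\qquad \ell\ge\frac{\eps X^2}8 .
\label{eq:est}
\end{equation}

For $s\le m_C$, since $b\le1$,
\[
-B(s,\gamma)\le-B(s,0)\le b\big[T(s)-(m_C-s)\big]=bD_s/X .
\]
As $w_0=w(\tau,\bar\gamma)\ge w(a,\bar\gamma)$, the first estimate follows.

For the second, $\bar\gamma-\gamma_0=\bar\gamma\alpha(1-\bar x)/r\le1-\bar x$, so
\[
j=\gamma_0B(\tau,\gamma_0)-\bar\gamma B(\tau,\bar\gamma)\le-(\bar\gamma-\gamma_0)B(\tau,\bar\gamma)\le(1-\bar x)\,bD_\tau/X .
\]
Because $x\le\bar x$ on $[0,\tau)$ and $\int_0^\tau x=\tau-a$, we have $\bar xD_\tau\ge(\tau-a)^2/2$. Hence $(1-\bar x)D_\tau\le D$.

For the third, take $v<\tau$ and $\gamma=\gamma(v)\ge\bar\gamma$. By Lemma \ref{le:W}(b) and (\ref{eq:order}),
\[
(1-\gamma)(\tau-v)\le w(\tau,\gamma)-w(v,\gamma)=w(\tau,\gamma)-w(\tau,\bar\gamma)\le X(\gamma-\gamma_0).
\]
Now $1-\gamma=\alpha x(v)/\rho(v)$ and $\gamma-\gamma_0=\alpha\gamma_0(1-x(v))/\rho(v)$. Thus $x(v)(\tau-v)\le X\gamma_0(1-x(v))$. Integrating gives $D\le D_\tau\le\eps aX$.

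For the fourth, the proof of Lemma \ref{le:W} shows that the expected loss of $\mu_s$ is at least $\gamma(s)T(m_C)$. Hence $\ell\ge\eps XT(m_C)=\eps(1-m_C)^2/2\ge\eps X^2/8$.

\emph{Step 3: comparison with the benchmark.} Let $Y$ and $Y'$ be independent copies of a seller's WTP conditional on certifying, and let $g=X^2\E(Y-Y')^+$. Then
\begin{equation}
X\,\E Y=X(a+X/2)-D-b\ell,\qquad \Gamma=aX(\E Y-w_0)+g .
\label{eq:Y}
\end{equation}
The belief after $ND$ dominates the uniform distribution on $[0,a]$, so $\pi(w_0)\le\psi(a)+a(w_0-a)$. Restricting (\ref{eq:Piu}) to $[a,1]$, dropping the positive part and using (\ref{eq:acc}),
\[
\Pi^1\ge P(a)+\theta X(\psi(a)-c)\ge P(a)-\theta aX(w_0-a)-(\Gamma-\Pi^\alpha).
\]
Substituting (\ref{eq:Y}) and $P(a)=aX^2/2+X^3/6$ gives
\[
\Pi^1-\Pi^\alpha\ge\frac{X^3}6-g+a(D+b\ell)-(1-\theta)aX(a-w_0).
\]
By (\ref{eq:est}) and $0\le1-\theta\le1/5$,
\begin{equation}
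\Pi^1-\Pi^\alpha\ge\frac{X^3}6-g+ab\ell+a\Big(1-\frac b5\Big)D .
\label{eq:key}
\end{equation}

\emph{Step 4: the case $2a-1>ab/5$.} WTP is at most the posterior mean, and $G$ is dominated by the uniform distribution on $[a,1]$. By Jensen's inequality, $\E\max\{Y,Y'\}\le a+2X/3$. With (\ref{eq:Y}),
\[
g=X^2\big(\E\max\{Y,Y'\}-\E Y\big)\le X^3/6+X(D+b\ell).
\]
The right side of (\ref{eq:key}) is then at least $(2a-1)b\ell+(2a-1-ab/5)D>0$.

\emph{Step 5: the case $2a-1\le ab/5$.} Here $a\le5/9$. Write $g=\int z(u)(X-z(u))\,du$, where $z(u)=X\Pr(Y>u)$. The jump at $\tau$ contributes at most $jX^2/4\le bXD/4$. At $u=w(1-y,\gamma_0)$ with $y<1-\tau\le X$, we have $z(u)=ry$. By Lemma \ref{le:W} and (\ref{eq:order}), the slope $\partial_sw(1-y,\gamma_0)$ is at most $\alpha/r$ for $y<X/2$, and at most $(\alpha/r)(1+b\gamma_0)$ otherwise. Therefore
\begin{align*}
g-\frac{bXD}4&\le\alpha\int_0^Xy(X-ry)\,dy+\alpha b\gamma_0\int_{X/2}^Xy(X-ry)\,dy\\
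&\le\frac{X^3}6\Big[(1-\eps)(1+2\eps a)+\frac{b\eps X(2+7\eps a)}4\Big]
<\frac{X^3}6\Big[1+\eps\Big(2a-1+\frac{bX}2\Big)\Big].
\end{align*}
We used $r=1-\eps a$ and $\alpha\gamma_0\le\eps X$, and in the last step $\frac74\eps^2a<2\eps^2a$. Combining this with (\ref{eq:est}) and (\ref{eq:key}),
\begin{equation}
\Pi^1-\Pi^\alpha>\frac{\eps X^3}6\,A+\Big(\frac{4a}5-\frac{bX}4\Big)D,\qquad A=1-2a-\frac{bX}2+\frac{3ab}{4X}.
\label{eq:last}
\end{equation}

If $a\le1/2$, then $1-2a\ge b(1-2a)$ gives $A\ge b(1/2-3a/4)\ge0$. If $a>1/2$, then $2a-1\le b/9$ gives $A\ge b(-1/9-1/4+3/4)\ge0$. When $a\ge1/4$, the coefficient of $D$ is also nonnegative, and we are done.

When $a<1/4$, we have $A\ge5b/16$ and $X^2\ge9/16$. The first term on the right of (\ref{eq:last}) is then at least $\frac{15}{512}b\eps X$. The coefficient of $D$ is at least $-b(1/4-a)$, and $D\le\eps aX$. So the second term is at least $-b\eps Xa(1/4-a)\ge-\frac{8}{512}b\eps X$. The sum is nonnegative, and $\Pi^1>\Pi^\alpha$.
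\end{proof}

\end{document}
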